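# Data integration with many covariates: sharp dimension thresholds for propensity score weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population mean is to be estimated from a probability sample of size $n_A$, which records covariates only, and a nonprobability sample of size $n_B$, which also records the outcome. Leedy and Kim (2026) linearize an inverse probability weighted estimator when the propensity model has fixed dimension and the overlap of the samples is negligible. We construct an estimator that has a root-$n$ linearization, $n=\min(n_A,n_B)$, with arbitrary overlap and a growing number $p$ of parameters. It requires neither sparsity nor an outcome model, and it allows dependent probability designs. For $n_A\le n_B$, and up to a logarithmic factor, $p$ may grow to $\max\{n_B^{1/2},n_B/n_A\}$ in a general parametric model and to $\max\{(n_An_B)^{1/3},n_B/n_A\}$ in a logistic model. Lower bounds show that both thresholds are sharp for estimators that use the design only through its first-order inclusion probabilities. We also prove asymptotic normality, consistency of a variance estimator and double robustness.

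**Keywords:** data integration; defensive forecasting; high-dimensional propensity score; minimax rate; nonprobability sample; survey sampling.

## 1 Introduction

A probability survey supports inference without a model, but its cost keeps it small. Opt-in panels and administrative files can be larger by orders of magnitude, at the price of an unknown selection mechanism. Data integration uses the covariates of a probability sample $A$ to correct a nonprobability sample $B$ in which the outcome is measured.

The correction is usually made by imputing outcomes in $A$, by weighting $B$ with inverse propensity scores, or by doing both (Chen et al., 2020). Leedy and Kim (2026) fit a parametric propensity model by conditional likelihood. Their Theorem 1 linearizes the resulting inverse probability weighted (IPW) estimator with remainder $o_p(n^{-1/2})$, where $n=\min(n_A,n_B)$. The parameter has fixed dimension, the overlap must satisfy $|A\cap B|=o_p(\sqrt n)$, and design weights are needed for the units of $B$. Morikawa and Kim (2026) allow overlap, again with a finite-dimensional model, when the outcome is observed in both samples.

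Missingness at random is more credible with many covariates, so it matters how large the dimension $p$ can be. The high-dimensional and machine learning methods of Yang et al. (2020) and Seaman (2025) rely on sparsity or on a consistent outcome regression. For a single independent sample, Su et al. (2023) show that logistic IPW can have bias of order $p/n$. They restore normality up to $p\approx n^{2/3}$, and Lin et al. (2024) reach the same range by the jackknife. Both analyses use independence of the observations.

A separate literature builds imputations whose residuals are nearly orthogonal to every candidate weight function (Hébert-Johnson et al., 2018; Kim et al., 2022). With the best sample complexity for this task (see Okoroafor et al., 2025), the resulting bias is about $(p/n_B)^{1/2}$.

We make three contributions. First, for any parametric model we obtain a linearization whose remainder is $(p/n_B)^{1/2}$ *multiplied by* the error of the fitted weights, up to a logarithm. Second, for logistic models we replace that error by its square. Third, we prove that the resulting dimension thresholds are sharp. The table compares the ranges in which the remainder is negligible, for $n_A\le n_B$ and ignoring logarithms.

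| Result | Setting | Largest order of $p$ |
|---|---|---|
| Leedy and Kim (2026) | two samples, negligible overlap | fixed |
| Su et al. (2023), Lin et al. (2024) | one independent sample, logistic model | $n^{2/3}$ |
| Imputation with orthogonal residuals | two samples, any model | $n_B/n_A$ |
| Theorems 1 and 3(a) | two samples, any model | $\max\{n_B^{1/2},\,n_B/n_A\}$ |
| Theorems 2 and 3(b) | two samples, logistic model | $\max\{(n_An_B)^{1/3},\,n_B/n_A\}$ |

Several ingredients are borrowed. Our imputation rule is an instance of defensive forecasting (Vovk et al., 2005), followed by the usual averaging of online forecasts. Choosing residuals to cancel the effect of propensity estimation appears in Kim and Haziza (2014). Hirshberg and Wager (2021) use the dual idea of choosing weights against a class of regression errors. The lower bounds compare mixtures, as in Robins et al. (2009). To our knowledge, the two-sample remainder bounds and the sharp thresholds are new.

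Section 2 gives the setting. Sections 3 and 4 treat general and logistic models, Section 5 covers inference, and Section 6 gives the lower bounds. Section 7 discusses limitations. The longer proofs are in the Appendix.

## 2 Basic Setup

The population $U=\{1,\dots,N\}$ has fixed covariates $x_i$ in a known set $\mathcal X$ and fixed outcomes $y_i\in[0,1]$. The target is $\theta=N^{-1}\sum_U y_i$. Sample $A$ records $x_i$ and the design weight $d_i=1/\Pr(i\in A)$. Sample $B$ records $(x_i,y_i)$. As in Leedy and Kim (2026), units that belong to both samples can be recognized. Write
$$\delta_i=1(i\in B),\qquad \pi_i=\Pr(\delta_i=1),\qquad w_i=1/\pi_i .$$

Let $n_A$ and $n_B$ be known nominal sample sizes, and let the nominal rate $f=n_B/N\le1$ be known. Limits are taken as $n=\min(n_A,n_B)\to\infty$. The population, design and model may all change with $n$. The constant $L$ below is fixed, and $C,c$ denote positive constants that do not depend on $n$.

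We identify a function $g$ on $\mathcal X$ with the vector of values $g_i=g(x_i)$. For $u\in\mathbb R^N$, put
$$\|u\|^2=\frac1N\sum_Uu_i^2,\qquad \|u\|_*^2=\|u\|^2+\frac1{n_B}\sum_Bu_i^2,\qquad H(u)=\frac1N\Big(\sum_Ad_iu_i-\sum_Uu_i\Big).$$
The Euclidean norm is written $|\cdot|$. We use two sampling conditions.

**(C1)** For every fixed $u$ and $t>0$,
$$\Pr\big\{|H(u)|>L\big(\|u\|\sqrt{t/n_A}+\|u\|_\infty t/n_A\big)\big\}\le2e^{-t}.$$

**(C2)** The $\delta_i$ are independent of one another and of $A$, and $L^{-1}\le fw_i\le L$.

Condition (C1) is Bernstein's inequality for the Horvitz–Thompson estimator. It holds for negatively associated designs with $\Pr(i\in A)\ge cn_A/N$, such as Poisson, stratified simple random and rejective sampling (see Bertail and Clémençon, 2019). It also holds when such a design selects clusters of bounded size.

For a fixed imputation $m$, estimating the weights changes an augmented IPW estimator by $N^{-1}\sum_B(\hat w_i-w_i)(y_i-m_i)$. Adjusting $m$ to the fitted weights can reduce this term, but it makes $m$ depend on $A$. We instead use $B$ alone to make the term small for all candidate weights at once.

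## 3 Augmented Inverse Probability Weighting Estimation

### 3.1 Definition of the estimator

Let $\mathcal G$ be a class of functions on $\mathcal X$ bounded by $n_B^3$. It will be determined by the propensity model. Let $\mathcal G_0\subset\mathcal G$ be a finite $n_B^{-1}$-net in the supremum norm. Let $\mathcal M$ be a nonempty finite set of functions $\mathcal X\to[0,1]$. It may be a net of a working outcome model or a single constant. Suppose that
$$\log|\mathcal G_0|+\log|\mathcal M|=O(D),\qquad \log n_B\le D\le n_B. \tag{1}$$
Set
$$\varepsilon=(D/n_B)^{1/2},\qquad \mathcal T=\{\pm2^jg:\ g\in\mathcal G_0,\ j\in\mathbb Z,\ |j|\le4\log_2n_B\}.$$

Fix $\rho\in(0,1/2]$. Give each unit of $B$ an independent uniform time $t_i\in[0,1]$, and let $B_0=\{i\in B:t_i\le\rho\}$. Process $B_0$ in order of time. Writing $e_i^0=y_i-m_{t_i}(x_i)$, define recursively for $t\le\rho$
$$Q_t(g)=\prod_{t_i<t}(1+e_i^0\tanh g_i),\qquad P_t(\mu)=\prod_{t_i<t}\big[1-\tfrac12e_i^0\{m_{t_i}(x_i)-\mu_i\}\big],$$
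$$m_t(x)=\operatorname{clip}_{[0,1]}\frac{\sum_{\mu\in\mathcal M}P_t(\mu)\mu(x)+2\sum_{g\in\mathcal T}Q_t(g)\tanh g(x)}{\sum_{\mu\in\mathcal M}P_t(\mu)}. \tag{2}$$
The imputation is $\hat m=\rho^{-1}\int_0^\rho m_t\,dt$, and the residuals are $e_i=y_i-\hat m_i$.

Let $U_1,A_1,B_1$ denote $U,A,B$ with $B_0$ removed. Let $\mathcal F$ be generated by $B_0$ and its times. Given $\mathcal F$, the set $B_1$ is a Poisson sample from $U_1$ with probabilities $\pi_{1i}=1/w_{1i}$, where $w_{1i}=(w_i-\rho)/(1-\rho)$. For fitted weights $\hat w_i$, define $\hat w_{1i}$ in the same way and put
$$\hat\theta=\frac1{\hat N}\Big(\sum_{B_0}y_i+\sum_{A_1}d_i\hat m_i+\sum_{B_1}\hat w_{1i}e_i\Big),\qquad \hat N=|B_0|+\sum_{A_1}d_i. \tag{3}$$
Design weights are needed only for units of $A$.

### 3.2 Asymptotic linearization

Whatever the overlap, rearranging (3) gives the exact identity
$$(\hat N/N)(\hat\theta-\theta)=Z_A+Z_B+R, \tag{4}$$
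where
$$Z_A=H\{(\hat m-\theta)1_{U_1}\},\qquad Z_B=\frac1N\sum_{U_1}(\delta_iw_{1i}-1)e_i,\qquad R=\frac{\sum_{B_1}f(\hat w_i-w_i)e_i}{(1-\rho)n_B}.$$
Given $\mathcal F$, the terms $Z_A$ and $Z_B$ are independent Horvitz–Thompson errors with mean zero. Under (C1) and (C2),
$$Z_A=O_p(n_A^{-1/2}),\qquad Z_B=O_p(n_B^{-1/2}),\qquad \hat N/N=1+H(1_{U_1})=1+o_p(1). \tag{5}$$
The next lemma controls $R$. It assumes no model for $\pi_i$ or $y_i$.

**Lemma 1.** *Under (C2) and (1), with probability tending to one, all $g\in\mathcal G$ and $\mu\in\mathcal M$ satisfy*
$$\Big|\sum_{U_1}\pi_{1i}e_ig_i\Big|+\Big|\sum_{B_1}e_ig_i\Big|\le C(n_B\varepsilon\|g\|_*+1), \tag{6}$$
$$\sum_{U_1}\pi_{1i}\{e_i^2-(y_i-\mu_i)^2\}\le Cn_B\varepsilon. \tag{7}$$

We describe a propensity model by its class $\mathcal W$ of inverse probabilities.

**(C3)** The true weight function $w$ lies in $\mathcal W$. Every $v\in\mathcal W$ satisfies $L^{-1}\le fv\le L$. There is a set $\mathcal W_0\subset\mathcal W$ with $\log|\mathcal W_0|=O(D)$ such that $f\mathcal W_0$ is a $(2n_B)^{-1}$-net of $f\mathcal W$.

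A model with $p$ parameters has $D=p\log n_B$ if the radius of the parameter set and the Lipschitz constant of $\phi\mapsto fw_\phi$ are polynomial in $n_B$. Under (C3) we take $\mathcal G=\{f(v-v'):v,v'\in\mathcal W\}$. One possible fit of the weights is
$$\hat w\in\arg\min_{v\in\mathcal W_0}\Big(\sum_Bv_i^2-2\sum_Ad_iv_i\Big). \tag{8}$$

**Theorem 1.** *Assume (C2), (C3) and (1). For every design of $A$ and every data-dependent $\hat w\in\mathcal W$, with probability tending to one,*
$$|R|\le C\varepsilon\{\|f(\hat w-w)\|+\varepsilon\}. \tag{9}$$
*If (C1) also holds and $\hat w$ is given by (8), then*
$$\hat\theta-\theta=Z_A+Z_B+O_p\Big\{\sqrt{\frac D{n_B}}\,\min\Big(1,\sqrt{\frac Dn}\Big)\Big\}+o_p(n^{-1/2}). \tag{10}$$
*In particular, the whole remainder is $o_p(n^{-1/2})$ when $D=o\{\max(n_B^{1/2},n_B/n)\}$.*

**Remark 1.** Bound (9) is the product bound that one would expect from a correct outcome model of dimension $D$ fitted to $B$. Here it holds for arbitrary bounded outcomes. It applies to any fit in $\mathcal W$, including the conditional maximum likelihood fit of Leedy and Kim (2026).

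## 4 Calibration under a logistic model

For logistic models the remainder can be reduced further. Let $\mathcal X\subset\mathbb R^p$.

**(C4)** We have $w_i=1+f^{-1}\exp(-x_i^\top\phi_0)$ with $\sup_{\mathcal X}|x^\top\phi_0|\le L$. The matrix $\Sigma=N^{-1}\sum_Ux_ix_i^\top$ is invertible, and $\sup_{\mathcal X}x^\top\Sigma^{-1}x\le q$. The bounds $L$ and $q$ are known.

The factor $f^{-1}$ only shifts the intercept. We always have $q\ge p$, and $q=O(p)$ means that no covariate value has exceptional leverage.

Let $\kappa(z)=e^{-z}$ on $[-L,L]$, continued along its tangent lines outside this interval. Put $\hat w_i=1+f^{-1}\kappa(x_i^\top\hat\phi)$. If $q>n$, take $\hat\phi=0$. If $q\le n$, let $\hat\phi$ solve the calibration equation
$$\sum_{B_1}\hat w_{1i}x_i=\sum_{A_1}d_ix_i. \tag{11}$$
Since $\kappa'\le-e^{-L}$, this has a unique solution whenever the covariates in $B_1$ span $\mathbb R^p$. If they do not, set $\hat\phi=0$.

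Let $\mathcal G$ consist of the functions
$$\kappa(\ell_1)-\kappa(\ell_0)+\kappa(\ell_0)\ell_2\qquad\text{and}\qquad\kappa(\ell_0)^2\ell_2^2, \tag{12}$$
where $\ell_0,\ell_1,\ell_2$ are linear forms bounded on $\mathcal X$ by $L$, $n_B$ and $n_B$, respectively. These forms range over balls in a $p$-dimensional normed space, and the maps in (12) have Lipschitz constants polynomial in $n_B$. We may therefore take $D=p\log n_B$, with any $\mathcal M$ satisfying $\log|\mathcal M|=O(D)$.

**Theorem 2.** *Assume (C1), (C2), (C4) and $q\log n_B=o(n_B)$. Then*
$$\hat\theta-\theta=Z_A+Z_B+O_p\Big\{\sqrt{\frac{p\log n_B}{n_B}}\,\min\Big(1,\frac qn\Big)\Big\}+o_p(n^{-1/2}). \tag{13}$$
*If $q=O(p)$, the whole remainder is $o_p(n^{-1/2})$ when*
$$p^3\log n_B=o(n\,n_B)\qquad\text{or}\qquad p\log n_B=o(n_B/n).$$

**Remark 2.** Let $n_B=n_A^s$. Apart from the logarithm, Theorem 2 allows $p$ up to $n_A^{(1+s)/3}$ for $1\le s\le2$, and up to $n_A^{s-1}$ for $s\ge2$. When $s>2$, the model can have more parameters than the probability sample has units.

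## 5 Variance estimation and double robustness

### 5.1 Asymptotic normality

Write $V_A(u)=\operatorname{Var}H(u)$. Confidence intervals require the usual design-based limit theory, which holds for Poisson and simple random sampling, for example.

**(C5)** There is a quadratic form $\hat V_A(u)$ in $(u_i)_{i\in A}$ such that the following holds for every sequence $u$ with $\|u\|_\infty\le1$. The bounded-Lipschitz distance between the law of $\sqrt{n_A}H(u)$ and $N\{0,n_AV_A(u)\}$ tends to zero, and $n_A\{\hat V_A(u)-V_A(u)\}\to_p0$.

Define
$$V=V_A\{(\hat m-\theta)1_{U_1}\}+N^{-2}\sum_{U_1}(w_{1i}-1)e_i^2,$$
$$\hat V=\hat V_A\{(\hat m-\hat\theta)1_{U_1}\}+\hat N^{-2}\sum_{B_1}\hat w_{1i}(\hat w_{1i}-1)e_i^2 .$$

**Corollary 1.** *Assume (C5) and the conditions for (10) or (13), and suppose that the rate in the $O_p$ term is $o(n^{-1/2})$. Then $n(\hat V-V)\to_p0$. If $nV$ is bounded away from zero in probability, then*
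$$(\hat\theta-\theta)/\hat V^{1/2}\to_dN(0,1).$$
*Without that condition, the normal interval with variance $\hat V+c_0/n$ has at least its nominal coverage asymptotically, for every fixed $c_0>0$.*

*Proof.* Condition (C5) holds along every sequence and hence uniformly in $u$. It therefore applies to $\mathcal F$-measurable vectors, which are independent of $A$. Given $\mathcal F$, the summands of $\sqrt nZ_B$ are independent and bounded by $C\sqrt n/n_B\to0$. Thus the conditional law of $\sqrt n(Z_A+Z_B)$ is within $o(1)$ of $N(0,nV)$.

By polarization of $\hat V_A$, replacing $\theta$ by $\hat\theta$ costs $o_p(n_A^{-1})$. With $N$ and the true weights, the second term of $\hat V$ is conditionally unbiased for the second term of $V$ and has variance $O(n_B^{-3})$. Using the fitted weights changes it by $O_p\{(\Delta+\Delta^2)/n_B\}$, where $\Delta=\|f(\hat w-w)\|_*$. The proofs of Theorems 1 and 2 give, respectively,
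$$\Delta=O_p\{\min(1,\sqrt{D/n})\}\qquad\text{and}\qquad\Delta=O_p\{\min(1,\sqrt{q/n})\}.$$
In both cases $n\Delta/n_B\to_p0$. The claims follow from Slutsky's theorem. ∎

### 5.2 Double robustness

**Corollary 2.** *Consider either estimator above, with all its conditions except correctness of the propensity model, and let $D=o(n_B)$. Suppose that the $y_i$ are independent, are independent of the samples, and have means $\mu^*(x_i)$, where $\min_{\mu\in\mathcal M}\|\mu-\mu^*\|_\infty\to0$. Then $\hat\theta-\theta\to_p0$.*

*Proof.* The outcomes in $U_1$ are not used to compute $\hat m$. Expanding the squares in (7) therefore leaves a cross term of order $O_p(\sqrt{n_B})$, and so
$$\sum_{U_1}\pi_{1i}(\hat m_i-\mu_i^*)^2=o_p(n_B).$$
Markov's inequality then gives $\sum_{B_1}(\hat m_i-\mu_i^*)^2=o_p(n_B)$.

The fitted weights do not use the outcomes, and they satisfy $\|f\hat w\|_*=O_p(1)$. This is immediate for (8). For (11) it follows from (17) below, because $|F(0)|=O_p(1)$. Now write $e_i=(\mu_i^*-\hat m_i)+(y_i-\mu_i^*)$ in $R$. The first part is $o_p(1)$ by Cauchy–Schwarz, and the second is $o_p(1)$ by Chebyshev's inequality. Apply (4) and (5). ∎

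## 6 Lower bounds

In this section an estimator is any function, possibly randomized, of $N$, the model, the sampled records and the first-order inclusion probabilities of $A$. This class contains (3) and the estimators of Chen et al. (2020) and Leedy and Kim (2026).

**Theorem 3.** *Let $n_A\le n_B$ and $n_A\to\infty$, and let $L$ exceed a suitable absolute constant.*

*(a) Let $\log n_B\le D\le n_B$. There are population sizes $N$ and models $\mathcal W$ satisfying (C3), with $\log|\mathcal W|\le D$, such that*
$$\liminf\ \inf_{\tilde\theta}\ \sup\ \Pr\Big[|\tilde\theta-\theta|\ge c\Big\{\frac1{\sqrt{n_A}}+\sqrt{\frac D{n_B}}\min\Big(1,\sqrt{\frac D{n_A}}\Big)\Big\}\Big]\ge\frac13 .$$
*Here $A$ is a Bernoulli sample with rate $n_A/N$, and the supremum is over populations and $w\in\mathcal W$.*

*(b) Suppose that $\log p=o(n_A)$ and*
$$p\big/\max\{(n_An_B)^{1/3},\,n_B/n_A\}\to\infty .$$
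*For every $M\ge1$ there are population sizes $N$ and covariate sets $\mathcal X$ of dimension at most $p$ such that*
$$\liminf\ \inf_{\tilde\theta}\ \sup\ \Pr\big(|\tilde\theta-\theta|>Mn_A^{-1/2}\big)\ge\frac12 .$$
*The supremum is over populations, logistic propensities and equal-probability designs of expected size $n_A$ that satisfy (C1), (C2) and (C4) with $q=2p$.*

Part (a) shows that the rate in Theorem 1 is minimax, up to a constant, over models of complexity $D$. Part (b) shows that the threshold in Theorem 2 is sharp up to its logarithm. Its example uses only row and column indicators of two-way tables, as in raking. In particular, when $n_A=n_B$, no estimator in this class can exceed the order $n^{2/3}$ uniformly over designs.

## 7 Conclusion

The smaller sample determines the rate of convergence in data integration, but it does not by itself limit the size of the propensity model. A large nonprobability sample can be used to make the estimator insensitive to errors in the fitted weights. Theorems 1–3 determine the extent of this gain when $n_A\le n_B$.

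The results have several limitations. We assume bounded outcomes and independent participation in $B$. Our linear terms differ from those of Leedy and Kim (2026), and we do not claim a smaller variance in fixed dimension. Rule (2) sums over a net of size exponential in $D$. It establishes what is statistically attainable, but it is not a fast algorithm, and we report no numerical study. Finally, Theorem 3(b) uses a design whose dependence structure is not disclosed, so it does not exclude a larger range for a fully known design.

Two questions remain open: whether the logarithm in Theorem 2 can be removed, and whether its threshold can be reached in polynomial time.

## Appendix: Proofs

### A.1 Proof of Lemma 1

*Step 1: a deterministic bound.* Consider the total $\sum_\mu P_t(\mu)+\sum_gQ_t(g)$. When unit $i$ is processed, it changes by
$$\tfrac12e_i^0\{z-m_{t_i}(x_i)\}\sum_\mu P_{t_i}(\mu),$$
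where $z$ is the ratio in (2) at $x_i$ before clipping. If $z>1$ then $e_i^0\le0$, and if $z<0$ then $e_i^0\ge0$. Otherwise the change is zero. The total therefore never increases. All its terms are positive, so each is at most $|\mathcal M|+|\mathcal T|\le e^{CD}$.

For $|a|\le1$, convexity gives
$$e^{ag}\le\cosh g+a\sinh g\le e^{g^2/2}(1+a\tanh g).$$
Also, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. With $\Delta_i=m_{t_i}(x_i)-\mu_i$, this gives
$$4\log(1-e_i^0\Delta_i/2)\ge-2e_i^0\Delta_i-\Delta_i^2=(e_i^0)^2-(y_i-\mu_i)^2 .$$
Hence, for all $g\in\mathcal T$ and $\mu\in\mathcal M$,
$$\sum_{B_0}e_i^0g_i\le\frac12\sum_{B_0}g_i^2+CD,\qquad\sum_{B_0}\{(e_i^0)^2-(y_i-\mu_i)^2\}\le CD. \tag{14}$$

*Step 2: transfer to the population.* The counting process $N_i(t)=1(\delta_i=1,\ t_i\le t)$ has intensity
$$\lambda_i(t)=\{1-N_i(t-)\}\,\pi_i/(1-t\pi_i).$$
Let $h_i(t)$ be predictable, with $|h_i(t)|\le b_i$ for constants $b_i$, and put $I_i(t)=\int_0^th_i(s)\,ds$. Apply the product rule to $I_i(t)\{1-N_i(t)\}\pi_i/(1-t\pi_i)$ and sum over $i$. This gives
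$$\frac1{1-\rho}\sum_{U_1}\pi_{1i}I_i(\rho)=\sum_{B_0}h_i(t_i)+\sum_U\int_0^\rho Y_i\,(dN_i-\lambda_i\,dt),$$
where $Y_i=-h_i-\pi_iI_i/(1-t\pi_i)$. Since $\rho\le1/2$, we have $|Y_i|\le2b_i$ and $\int_0^\rho\lambda_i\,dt\le\pi_i$.

For bounded predictable $G_i$, the exponential supermartingale
$$\exp\Big\{\sum_U\int G_i\,dN_i-\sum_U\int(e^{G_i}-1)\lambda_i\,dt\Big\}$$
has mean at most one. Take $G_i=Y_i-Y_i^2/2$ and use the inequality
$$e^{z-z^2/2}\le1+z+z^2/2\qquad(z\in\mathbb R), \tag{15}$$
as in Bercu and Touati (2008). By Markov's inequality, with probability at least $1-e^{-s}$,
$$\frac1{1-\rho}\sum_{U_1}\pi_{1i}I_i(\rho)\le\sum_{B_0}h_i(t_i)+2\sum_{B_0}b_i^2+2\sum_U\pi_ib_i^2+s. \tag{16}$$

From now on we work on the event $|B|\le2Ln_B$, whose probability tends to one. First take
$$h_i(t)=\varepsilon\big[\{y_i-m_t(x_i)\}^2-(y_i-\mu_i)^2\big],\qquad b_i=\varepsilon,\qquad s=CD .$$
A union bound over $\mathcal M$, (14) and Jensen's inequality prove (7).

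Next take $h_i(t)=g_i\{y_i-m_t(x_i)\}$, so that $b_i=|g_i|$ and $I_i(\rho)=\rho g_ie_i$. With probability tending to one,
$$\sum_{U_1}\pi_{1i}e_ig_i\le C(n_B\|g\|_*^2+D)\qquad\text{for all }g\in\mathcal T .$$

*Step 3: the remaining sample.* Given $\mathcal F$, the variables $\xi_i=(\delta_i-\pi_{1i})e_ig_i$, $i\in U_1$, are independent and centred. By (15), $\exp\sum\{\xi_i-\xi_i^2/2-E(\xi_i^2\mid\mathcal F)/2\}$ has conditional mean at most one. Also $\xi_i^2\le(\delta_i+\pi_{1i})g_i^2$. Another union bound shows that the last display also holds for $\sum_{B_1}e_ig_i$.

For $g\in\mathcal G_0$, apply both bounds to $\pm2^jg$, with $2^j$ within a factor of two of $\varepsilon/(\|g\|_*+n_B^{-1})$. Such a $j$ is available in $\mathcal T$ for large $n_B$. This proves (6) on $\mathcal G_0$. Passing from the net to $\mathcal G$ changes each sum by $O(1)$ and changes $\|g\|_*$ by $O(n_B^{-1})$. ∎

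### A.2 Proof of Theorem 1

The functions in $\mathcal G$ are bounded by $L$. Bernstein's inequality for $\sum_Bg_i^2$ and a union bound over the net give
$$\|g\|_*^2\le C(\|g\|^2+\varepsilon^2)\qquad\text{for all }g\in\mathcal G,$$
with probability tending to one. Since (6) is uniform in $g$, it applies to $g=f(\hat w-w)$. This proves (9).

For $u=fv$, the criterion in (8) is proportional to
$$\ell(u)=n_B^{-1}\sum_Bu_i^2-2N^{-1}\sum_Ad_iu_i .$$
With $u^*=fw$,
$$E\{\ell(u)-\ell(u^*)\}=\frac1N\sum_U\frac{(u_i-u_i^*)^2}{u_i^*}\ge\frac{\|u-u^*\|^2}L .$$
By (C1), Bernstein's inequality and a union bound, the deviation from this mean is at most $C(\|u-u^*\|\sqrt{D/n}+D/n)$ for all $u\in f\mathcal W_0$, with probability tending to one. Comparing the minimizer with the net point nearest to $u^*$ gives $\|f(\hat w-w)\|\le C\sqrt{D/n}$.

This norm is also at most $L$, and $\varepsilon\le\min(1,\sqrt{D/n})$. Thus (4), (5) and (9) give (10). The same bounds give $\|f(\hat w-w)\|_*=O_p\{\min(1,\sqrt{D/n})\}$. ∎

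### A.3 Proof of Theorem 2

If $q>n$, then $f(\hat w-w)$ is a bounded member of (12), and (6) gives $R=O_p(\varepsilon)$. Assume from now on that $h=q/n\le1$.

Choose coordinates in which $\Sigma=I$. Then $|x|^2\le q$ on $\mathcal X$, and $|N^{-1}\sum_Uu_ix_i|\le\|u\|$ for every $u$. Put
$$n_1=(1-\rho)n_B,\qquad a_i=\frac{\kappa(x_i^\top\phi_0)}{n_1}=\frac{w_{1i}-1}N,\qquad\eta_i=\delta_i-\pi_{1i},\qquad J=\sum_{U_1}\pi_{1i}a_ix_ix_i^\top .$$
Note that $a_i\asymp n_B^{-1}$ and $\pi_{1i}a_i\asymp N^{-1}$.

*Step 1: Gram matrices.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$, whose mean has extreme eigenvalues $\lambda_-$ and $\lambda_+$. Its spectrum lies in $[\lambda_-/2,2\lambda_+]$ except with probability at most $2pe^{-\lambda_-/(8b)}$.

Since $q\log n_B=o(n_B)$, the three matrices $J$, $n_B^{-1}\sum_{B_1}x_ix_i^\top$ and $n_B^{-1}\sum_Bx_ix_i^\top$ lie between $cI$ and $CI$ with probability tending to one. Expectations below are conditional on $\mathcal F$, on the $\mathcal F$-measurable event that $cI\preceq J\preceq CI$.

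Let $F(\phi)$ be $N^{-1}$ times the left side minus the right side of (11), evaluated at $\phi$. Since $\kappa'\le-e^{-L}$, the map $-F$ is strongly monotone, and so
$$|\hat\phi-\phi|\le C|F(\phi)|\qquad\text{for all }\phi. \tag{17}$$

*Step 2: the linear part.* Define
$$\zeta=J^{-1}F(\phi_0)=J^{-1}\Big\{N^{-1}\sum_{U_1}\eta_jw_{1j}x_j-H(x1_{U_1})\Big\}.$$
The two terms are centred and independent, and $E\zeta\zeta^\top\preceq CI/n$.

For fixed $i$, the vector $u_j=x_i^\top J^{-1}x_j$ has $\|u\|^2\le Cq$ and $\|u\|_\infty\le Cq$. The term with $j=i$ in the sum over $U_1$ contributes at most $Ch$ to $x_i^\top\zeta$. Integrating (C1) and Bernstein's inequality therefore gives $E\{(x_i^\top\zeta)^4\mid\delta_i\}\le Ch^2$. Hence
$$\|(x^\top\zeta)^2\|_*=O_p(h). \tag{18}$$

For $\mathcal F$-measurable scalars or vectors $z_i$, let $T(z)=\sum_{U_1}\eta_iz_ix_i^\top\zeta$. We claim that
$$ET(z)=\sum_{U_1}\pi_{1i}a_iz_i\,x_i^\top J^{-1}x_i,\qquad E|T(z)-ET(z)|^2\le Ch\sum_{U_1}\pi_{1i}|z_i|^2. \tag{19}$$
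Split $T(z)$ into three parts.

- The part involving $H$ is centred. It obeys the variance bound because $A$ is independent of the $\eta_i$.
- The part involving $\eta_i\eta_j$ with $i\ne j$ is centred. Its second moment is at most
$$2N^{-2}\sum_{i\ne j}\pi_{1i}|z_i|^2w_{1j}(x_i^\top J^{-1}x_j)^2\le C(q/n_B)\sum_{U_1}\pi_{1i}|z_i|^2 .$$
- The part with $i=j$ has the stated mean. Its variance is at most $C(q/n_B)^2\sum_{U_1}\pi_{1i}|z_i|^2$.

This proves (19).

*Step 3: the nonlinear part.* Since $\kappa'$ is Lipschitz and equals $-\kappa$ on $[-L,L]$,
$$F(\phi_0+\zeta)=-T(ax)+n_1^{-1}\sum_{B_1}s_ix_i,\qquad|s_i|\le C(x_i^\top\zeta)^2 .$$
By (19), $T(ax)$ has mean of norm at most $Cq/n_B$ and variance at most $Chp/n_B$. The second term is $O_p(h)$ by Step 1 and (18). Thus (17) gives $|\hat\phi-\phi_0-\zeta|=O_p(h)$. In particular, $\|f(\hat w-w)\|_*=O_p(\sqrt h)$.

Now set
$$g(x)=\kappa(x^\top\hat\phi)-\kappa(x^\top\phi_0)+\kappa(x^\top\phi_0)\,x^\top\zeta .$$
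Then $|g(x)|\le C|x^\top(\hat\phi-\phi_0-\zeta)|+C(x^\top\zeta)^2$, so $\|g\|_*=O_p(h)$. The forms $x^\top\hat\phi$ and $x^\top\zeta$ are $O_p(\sqrt q)$ uniformly on $\mathcal X$. Hence $g\in\mathcal G$ with probability tending to one.

*Step 4: the remainder.* We have
$$R=n_1^{-1}\sum_{B_1}e_ig_i-\bar v^\top\zeta-T(ae),\qquad\bar v=\sum_{U_1}\pi_{1i}a_ie_ix_i .$$
The first term is $O_p(\varepsilon h+n_B^{-1})$ by (6).

Applying (6) to $\kappa(x^\top\phi_0)x^\top v$ for all unit vectors $v$ gives $|\bar v|=O_p(\varepsilon)$. Since $\bar v$ is $\mathcal F$-measurable, $\bar v^\top\zeta=O_p(\varepsilon n^{-1/2})=o_p(n^{-1/2})$.

By (19), $T(ae)-ET(ae)=O_p(\sqrt{h/n_B})=o_p(n^{-1/2})$. To bound the mean, let $v=J^{-1/2}\omega$, where $\omega$ is an auxiliary vector of independent uniform signs. Then
$$ET(ae)=n_1^{-2}\,E_\omega\sum_{U_1}\pi_{1i}e_i\,\kappa(x_i^\top\phi_0)^2(x_i^\top v)^2 .$$
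Each function $\kappa(x^\top\phi_0)^2(x^\top v)^2$ belongs to (12), because $|x^\top v|\le Cq\le n_B$. Moreover, $E_\omega(x^\top v)^4\le Cq^2$. Hence (6) gives $ET(ae)=O_p(\varepsilon q/n_B+n_B^{-2})$.

Altogether $R=O_p(\varepsilon h)+o_p(n^{-1/2})$, and (4) and (5) give (13). ∎

### A.4 Proof of Theorem 3

In both parts, the population consists of $N$ independent draws from a distribution on finitely many cells. Unit labels then carry no information. Let $N\to\infty$ with everything else fixed. The overlap becomes empty, the cell counts of the two samples converge in total variation to independent Poisson variables, and $\theta$ converges to its expectation. We calculate in this limit and choose $N$ large enough that the approximation errors are negligible.

For Poisson intensities $\lambda^0,\lambda,\lambda'$, the likelihood ratios relative to $\lambda^0$ satisfy
$$E_0(L_\lambda L_{\lambda'})=\exp\sum_c\frac{(\lambda_c-\lambda_c^0)(\lambda'_c-\lambda_c^0)}{\lambda_c^0}. \tag{20}$$
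We also use the standard testing bound. Suppose that two priors separate $\theta$ by more than $2s$ with probability $1-o(1)$, and that their data laws have total variation distance $\tau$. Then every estimator errs by more than $s$ with probability at least $(1-\tau)/2-o(1)$ under one of them. Recall that $\tau\le\frac12\sqrt{\chi^2}$.

**Part (a).** Let $k=\lfloor D\rfloor$ and $\mathcal X=\{-1,1\}^k$. For nonempty $S\subset\{1,\dots,k\}$, let $\chi_S(x)=\prod_{j\in S}x_j$. Put $r=\frac12\min(1,\sqrt{D/n_A})$. Let $f\mathcal W$ consist of the functions
$$1,\qquad 1+r\chi_S\quad(S\ne\emptyset),\qquad 1+\chi_{\{1\}}/(2\sqrt{n_A}).$$
For each choice of $w$, give $x$ the probability mass function $2^{-k}fw(x)$. The covariate intensity of $B$ is then always uniform.

Under the null, $fw=1$ and $y$ is a fair coin. Under the alternative, $S$ is chosen uniformly, $fw=1+r\chi_S$, and $y$ is binary with mean $\frac12+\varepsilon\chi_S(x)/4$. The population means differ by $r\varepsilon/4$. By (20) and the orthogonality of the $\chi_S$,
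$$\chi^2\le\frac{\exp(n_Ar^2+n_B\varepsilon^2/4)}{2^k-1}\le\frac{e^{D/2}}{2^k-1}\to0 .$$

For the term $n_A^{-1/2}$, take $y=(1+\chi_{\{1\}})/2$ and compare the first and last weight functions. The means differ by $1/(4\sqrt{n_A})$, and $\chi^2=e^{1/4}-1$, so $\tau<0.27$. Using the larger of the two separations proves (a).

**Part (b).** We construct two worlds with nearly the same data. In one, the sample $A$ is uneven because the population is uneven. In the other, the design produces the same unevenness by chance.

*Step 1: the tables.* Put
$$r^2=\frac1{16}\min\Big(1,\frac p{n_A}\Big),\qquad k=\Big\lfloor\frac{n_Ar^4}{400M^2}\Big\rfloor,\qquad T=\Big\lfloor\frac p{4k}\Big\rfloor,\qquad K=4Tk^2 .$$
The hypotheses imply that $k/\log p\to\infty$, $k\le p/8$ and $K\ge pk/2$. They also give
$$\frac{n_B}K\le CM^2\max\Big(\frac{n_B}{pn_A},\frac{n_An_B}{p^3}\Big)\to0 .$$

There are $T$ tables, with $K$ cells in all. Each table has rows $(j,a)$ and columns $(l,b)$, where $1\le j,l\le k$ and $a,b\in\{-1,1\}$. The covariates are the row and column indicators, with one redundant indicator removed from each table. Their dimension is $T(4k-1)\le p$. By symmetry, every cell has leverage $T(4k-1)$ under the uniform distribution. Hence $q=2p$ is valid whenever all cell proportions lie in $[1/(2K),2/K]$.

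Independently for each table, draw a $k\times k$ matrix $\sigma$ and a $k$-vector $\alpha$ of independent uniform signs. Given these, draw independent signs $\beta_l$ with
$$E(\beta_l\mid\alpha,\sigma)=\tfrac12\sin S_l,\qquad S_l=k^{-1/2}\sum_j\sigma_{jl}\alpha_j .$$
Then $E(\alpha_j\mid\sigma)=E(\beta_l\mid\sigma)=0$ and $E(\alpha_j\beta_l\mid\sigma)=\gamma\sigma_{jl}$, where
$$\gamma=\tfrac12\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\sim\frac1{2\sqrt{ek}} .$$
In the cell $c=(j,a,l,b)$, let the outcome be $y=(1+ab\sigma_{jl})/2$, and put
$$\Lambda_c^0=(1+ra\alpha_j)(1+rb\beta_l),\qquad\Lambda_c^1=\Lambda_c^0-r^2\gamma\,ab\sigma_{jl}.$$
Both quantities lie in $(1/2,2)$. The $\Lambda_c^0$ average to one over the cells, and $E(\Lambda_c^1\mid\sigma)=1$.

*Step 2: the two worlds.*

- In World 0, cell $c$ has probability $(f+\Lambda_c^0)/\{K(1+f)\}$ and weight $w=1+\Lambda_c^0/f$. This is a logistic model with $|x^\top\phi_0|\le1$. Sample $A$ is Bernoulli with rate $n_A/N$.
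- In World 1, the cells are equally likely and $\phi_0=0$. The design first draws $(\alpha,\beta)$ given $\sigma$. It then selects units independently, with probability $n_A\Lambda_c^1/N$ in cell $c$. Every first-order inclusion probability is $n_A/N$.

In the Poisson limit of World $i$, the counts of $B$ have means $n_B/K$ and the counts of $A$ have means $n_A\Lambda_c^i/K$.

The target is $1/2$ in World 1. In World 0 it is $1/2$ plus $r^2/(2\sqrt k)$ times the average of $\beta_lS_l$ over all $l$ and all tables. These $Tk$ variables are independent, with mean $\sqrt k\gamma$ and variance at most one. The separation is therefore $\{1+o_p(1)\}r^2\gamma/2$. Since $r^2/\sqrt k\ge20M/\sqrt{n_A}$, it exceeds $2.5M/\sqrt{n_A}$ with probability tending to one.

*Step 3: the design of World 1 satisfies (C1).* We use two standard facts.

- A $k\times k$ matrix of independent uniform signs has operator norm at most $C\sqrt k$, except with probability $2e^{-k}$ (Vershynin, 2018, Theorem 4.4.5).
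- Suppose that, at every point of $\{-1,1\}^k$, the squared changes in a function $G$ under the $k$ single sign flips sum to at most $v$. Then $G-EG$ has sub-Gaussian norm at most $C\sqrt v$ under the uniform law (Boucheron et al., 2013, Section 5.2).

Since $k/\log p\to\infty$, the operator norm bound holds in every table with probability tending to one. Fix such matrices, and fix a population with cell proportions in $[1/(2K),2/K]$.

For $v\in\mathbb R^k$, let $G(\alpha)=E(v^\top\beta\mid\alpha,\sigma)$. Flipping $\alpha_j$ changes $G$ by
$$-\alpha_jk^{-1/2}\sum_l\sigma_{jl}v_l\cos S_l+O\Big(k^{-1}\sum_l|v_l|\Big).$$
The squares of these changes sum to at most $C|v|^2$. Combining this with Hoeffding's inequality given $\alpha$ shows that $v^\top\beta$ has sub-Gaussian norm at most $C|v|$.

For $u\in\mathbb R^N$, put $\bar u_c=N^{-1}\sum_{i\in c}u_i$, so that $\sum_c\bar u_c^2\le2\|u\|^2/K$. The conditional mean of $H(u)$ given $(\alpha,\beta)$ is $\sum_c(\Lambda_c^1-1)\bar u_c$. The tables contribute independent centred terms of the form
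$$r\,v_1^\top\alpha+r\,v_2^\top\beta+r^2\{\alpha^\top W\beta-E(\alpha^\top W\beta)\}.$$
Here $|v_1|,|v_2|\le2\sqrt k\,s$ and $\|W\|_F\le2s$, where $s^2$ is the sum of $\bar u_c^2$ over the table.

We have $|\alpha^\top W\beta|\le\sqrt k\,|W\beta|$. By Minkowski's inequality, $|W\beta|$ has sub-Gaussian norm at most $C\|W\|_F$. The conditional mean therefore has squared sub-Gaussian norm at most
$$Cr^2k\|u\|^2/K\le Cr^2\|u\|^2/p\le C\|u\|^2/n_A .$$
Given $(\alpha,\beta)$, the rest of $H(u)$ obeys Bernstein's inequality, because units are selected independently with probabilities at most $2n_A/N$. Hence (C1) holds with an absolute constant.

*Step 4: the worlds are indistinguishable.* Reveal $\alpha$, $\beta$, the counts of $B$, and every $\sigma_{jl}$ whose cells contain a unit of $B$. This information $\mathcal O$ has the same law in both worlds.

Given $\mathcal O$, the counts of $A$ are independent Poisson variables in World 0. In World 1 they follow a mixture of such laws over $\sigma$. By (20), the conditional divergence satisfies
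$$1+\chi^2=E(e^\Xi\mid\mathcal O),\qquad\Xi=\frac{n_Ar^4\gamma^2}K\sum_c\frac{\sigma_{jl}\tilde\sigma_{jl}}{\Lambda_c^0},$$
where $\sigma$ and $\tilde\sigma$ are independent draws from the conditional law. Note that $|\Xi|\le CM^2$.

Given $(\alpha,\beta)$, the columns of $\sigma$ are independent. Column $l$ has density $1+\frac12\beta_l\sin S_l\in[1/2,3/2]$ relative to the uniform law. Given $\mathcal O$, its unrevealed entries therefore have density at most $3$, and the two copies have joint density at most $9$. The unrevealed entries of one column thus contribute at most $C\sqrt k$ in expected absolute value to the sum in $\Xi$.

The expected number of revealed entries is at most $n_B$. Hence
$$E|\Xi|\le CM^2(k^{-1/2}+n_B/K)\to0 .$$
It follows that $E\chi^2\le e^{CM^2}E|\Xi|\to0$, so the total variation distance between the worlds tends to zero. Both priors give probability $1-o(1)$ to admissible configurations, and the testing bound proves (b). ∎
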